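\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dsdp}{\delta_{\mathrm{SDP}}}

\title{Smoothed Differential Privacy of Sampled Histograms by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The histogram of a random sample has no useful guarantee under differential privacy (DP). The main theorem of \citet{lwx} shows that under \emph{smoothed DP} its parameter $\delta$ is exponentially small. Their proof computes hypergeometric likelihood ratios and then applies concentration twice, once to the sample and once to the database.

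We give a simpler proof that never computes the distribution of the output. Exchanging two equal records takes the place of the likelihood ratios. A random marking of the records then lets us hold the sample fixed, and only one exponential moment of independent bits remains. The proof takes about a page and cites no concentration inequality. It also extends to every $\epsilon>0$, and it shows that the right exponent is, up to constants, the expected number of unsampled records of the rarest type.
\end{abstract}

\section{Introduction}

\emph{Differential privacy (DP)} judges a mechanism by its worst database \citep{dwork}. \emph{Smoothed DP}, introduced by \citet{lwx}, still lets the adversary know all records but one. However, it averages the leakage over a random database, whose records have adversarially chosen distributions. Their motivating example shows how far apart the two notions can be.

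\begin{example}[\bf Lost ballots]\label{ex:votes}
In an election, a uniformly random $0.2\%$ of the ballots are lost and the tally of the others is published. If all other voters agree, a lone dissenter is exposed with probability $0.998$. If instead the voters choose independently and each picks each candidate with probability bounded below, the expected leakage is exponentially small in the number of voters.
\end{example}

The main theorem of \citet{lwx} establishes this for every finite set of values and every sampling rate. Its proof starts from the multivariate hypergeometric law of the tally. The intuition is much plainer: a ballot is hidden when enough identical ballots are lost, because it could have been any of them. This suggests a question.

\begin{center}
\textbf{\emph{Can the theorem be proved directly from the symmetry between equal records?}}
\end{center}

\noindent\textbf{Our Contributions.} We answer yes and prove all three parts of the theorem (Theorem~\ref{theo:main}). What is new is the proof of the upper bound, which Table~\ref{tab:compare} compares with the original. Its only analytic tools are Markov's inequality and the bounds $1+u\le e^u\le 1+u+u^2$ for $u\le1$. The two lower bounds were already short, and we keep the original example for them.

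\begin{table}[htp]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Task & \citet{lwx} & \textbf{This paper}\\
\hline
Compare neighboring databases & hypergeometric likelihood ratios & one transposition\\
\hline
Average over the sample & tail bound for dependent draws & no estimate: the sample is held fixed\\
\hline
Average over the database & split on the smallest count, & mark records,\\
 & then a second tail bound & then one exponential moment\\
\hline
\end{tabular}
\caption{The two proofs of the upper bound. Both take a union bound over the possible values.}
\label{tab:compare}
\end{table}

The new proof also gives more. The original theorem needs $\epsilon$ to exceed a threshold, which is $\ln 500\approx6.2$ in Example~\ref{ex:votes}. Its authors observed exponential decay numerically for $\epsilon=0.5$, $1$ and $2$ as well. We prove this decay for every $\epsilon>0$, with a lower bound of the same exponential order (Theorem~\ref{theo:all}). Finally, the explicit formula that accompanies the original theorem fails at a small sampling rate. Appendix~\ref{app:explicit} gives a counterexample and a corrected formula.

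\medskip
\noindent\textbf{Related Work and Discussions.} We know of no proof of the theorem other than that of \citet{lwx}. The principle that sampling protects common values is older \citep{cm,lqs,crowd}. For records sampled independently, \citet{bc} give a compact analysis that also proceeds through a likelihood ratio and a tail bound. \citet{br} study the sampling of random databases against an adversary who does not know the other records.

Each of our steps has a precedent. Conditioning on whether the changed record is sampled, and exchanging it with another record, are standard in privacy amplification by subsampling \citep{bbg,steinke}. There the mechanism run on the sample is already private, whereas ours is deterministic. Our marking is the \emph{privacy blanket} decomposition of \citet{blanket}, applied to the distribution of the data. The marked records play a role like that of the \emph{clones} of \citet{clones}. The last step is the classical Bernstein--Chernoff calculation, which we write out in full.

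\section{Smoothed DP and the Sampling-Histogram Mechanism}\label{sec:def}

The definitions in this section are those of \citet{lwx}. Let $\calX$ be a set of $m\ge2$ values and let $[n]=\{1,\dots,n\}$. Databases $x,x'\in\calX^n$ are \emph{neighboring}, written $x\simeq x'$, if they differ in at most one position.

\begin{definition}[\bf Privacy profile and DP]
For a randomized mechanism $\calM$ and $\epsilon>0$, let
\[
d_\epsilon(x,x')=\max_{\calS}\big(\Pr[\calM(x)\in\calS]-e^\epsilon\Pr[\calM(x')\in\calS]\big),
\qquad
\delta_\epsilon(x)=\max_{x'\simeq x}\,\max\{d_\epsilon(x,x'),\,d_\epsilon(x',x)\},
\]
where $\calS$ ranges over sets of outputs. Both quantities lie in $[0,1]$. The mechanism is $(\epsilon,\delta)$-DP if $\delta_\epsilon(x)\le\delta$ for all $x$.
\end{definition}

\begin{definition}[\bf Smoothed DP]
For a nonempty set $\Pi$ of distributions on $\calX$, let
\[
\dsdp(\epsilon)=\sup_{\vec\pi\in\Pi^n}\E_{x\sim\vec\pi}\big[\delta_\epsilon(x)\big],
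\]
where the records $x_j\sim\pi_j$ are independent. The mechanism is $(\epsilon,\delta,\Pi)$-smoothed DP if $\dsdp(\epsilon)\le\delta$.
\end{definition}

The set $\Pi$ is \emph{$f$-strictly positive} if $\pi(a)\ge f>0$ for all $\pi\in\Pi$ and $a\in\calX$.\footnote{The original definition imposes this on the support of $\pi$, and the original proof takes the support to be all of $\calX$. That reading is necessary, since the upper bound fails for a point mass.} The number $f$ may depend on $m$ and $n$. Note that $f\le1/2$.

\begin{definition}[\bf Sampling-histogram mechanism]
Given a sampling rate $\eta\in(0,1)$, let $T=\lceil\eta n\rceil$ and $k=n-T$. The mechanism $\calM_H$ draws a uniformly random $k$-element set $L\subseteq[n]$ of \emph{lost} positions. It outputs the histogram of the $T$ records $(x_j)_{j\notin L}$.
\end{definition}

From now on, $d_\epsilon$, $\delta_\epsilon$ and $\dsdp$ refer to $\calM_H$.

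\section{Smoothed DP from Symmetry}\label{sec:main}

\subsection{A record hides among its lost copies}\label{sec:proof}

We state the theorem of \citet{lwx} with explicit constants.

\begin{theorem}[\bf\boldmath DP and smoothed DP of $\calM_H$]\label{theo:main}
Let $n\ge1$ and $\eta\in(0,1)$, and let $\Pi$ be $f$-strictly positive.

\smallskip\noindent
$(i)$ {\bf (Smoothed DP)} If $\epsilon\ge\ln\frac1{1-\eta}+c$ with $c>0$, then $\calM_H$ is $(\epsilon,\,me^{-\kappa fn},\,\Pi)$-smoothed DP, where $\kappa=(1-\eta)(1-e^{-c})^2/32$.

\smallskip\noindent
$(ii)$ {\bf (Tightness)} For every $\epsilon>0$, we have $\dsdp(\epsilon)\ge\frac Tn f^n\ge f^{2n}$. Hence no $\delta=\exp\big(-\omega(n\,|\ln f|)\big)$ is achievable under smoothed DP.

\smallskip\noindent
$(iii)$ {\bf (DP)} For every $\epsilon>0$, $\calM_H$ is not $(\epsilon,\delta)$-DP for any $\delta<T/n$, and in particular for any $\delta<\eta$.
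\end{theorem}

\begin{proof}
Steps 1--3 show that, for $0<\alpha<1$,
\begin{equation}\label{eq:core}
e^{-\epsilon}n\le(1-\alpha)k
\quad\Longrightarrow\quad
\dsdp(\epsilon)\le m\,e^{-\alpha^2fk/4}.
\end{equation}
Apart from the rounding of $\eta n$, this is $(i)$. For a fixed set $B\subseteq[n]$, let
\[
p(B)={\Pr}_L\big[\,|B\cap L|\le e^{-\epsilon}|B|\,\big]
\]
be the probability that few of its positions are lost.

\medskip\noindent\textbf{Step 1. Exchange equal records.}
Let the databases $y,y'$ agree outside position $i$. Let $B$ be any set of positions $j$ with $y_j=y_i$; it need not contain $i$. We claim that
\begin{equation}\label{eq:pair}
d_\epsilon(y,y')\le p(B).
\end{equation}
Since $p(\emptyset)=1$, we may assume $B\ne\emptyset$. Fix $\calS$, run the mechanism on $y$ and $y'$ with the same $L$, and let $F$ and $F'$ be the events that the respective outputs lie in $\calS$. For $j\in B$, transposing positions $i$ and $j$ preserves both the law of $L$ and the output on $y$. Thus $\Pr[F,\,i\in L]=\Pr[F,\,j\in L]$, and averaging over $j\in B$ gives
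\begin{equation}\label{eq:swap}
\Pr[F,\,i\in L]=\E\left[\one_F\cdot\frac{|B\cap L|}{|B|}\right].
\end{equation}
The left side is at most $\Pr[F']$, because the two outputs coincide when $i$ is lost. The right side is at least $e^{-\epsilon}\big(\Pr[F]-p(B)\big)$, because the fraction exceeds $e^{-\epsilon}$ outside an event of probability $p(B)$. This proves \eqref{eq:pair}.

\medskip\noindent\textbf{Step 2. Mark the records.}
Fix $\vec\pi\in\Pi^n$ and draw $x\sim\vec\pi$. Mark each position $j$ independently with probability $f/\pi_j(x_j)$, and let $B_a$ be the set of marked positions that hold the value $a$. For each $a$, the set $B_a$ contains each position independently with probability exactly $f$, and it is independent of $L$.

Suppose that $x'$ is obtained from $x$ by changing one record from $a$ to $b$. Then $x$ equals $a$ on $B_a$ and $x'$ equals $b$ on $B_b$. So \eqref{eq:pair} gives $d_\epsilon(x,x')\le p(B_a)$ and $d_\epsilon(x',x)\le p(B_b)$. Hence, for every database and every outcome of the marks,
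\begin{equation}\label{eq:profile}
\delta_\epsilon(x)\le\max_{a\in\calX}p(B_a)\le\sum_{a\in\calX}p(B_a).
\end{equation}

\medskip\noindent\textbf{Step 3. Hold the sample fixed.}
The expectation of $p(B_a)$ is the probability, over both $B_a$ and $L$, that $\sum_{j\in B_a}w_j\ge0$, where $w_j=e^{-\epsilon}-\one_{j\in L}$. Condition on $L$. The weights are now constants, and the hypothesis of \eqref{eq:core} gives
\begin{equation}\label{eq:weights}
w_j\le1,\qquad \sum_{j=1}^n w_j\le-\alpha k,\qquad \sum_{j=1}^n w_j^2\le k,
\end{equation}
since the two sums equal $e^{-\epsilon}n-k$ and $k+e^{-\epsilon}(e^{-\epsilon}n-2k)$. Let $s=\alpha/2$. Apply Markov's inequality to $\exp(s\sum_{j\in B_a}w_j)$, and then use $1+u\le e^u\le1+u+u^2$ for $u\le1$:
\begin{equation}\label{eq:moment}
\Pr\Big[\sum_{j\in B_a}w_j\ge0\;\Big|\;L\Big]
\le\prod_{j=1}^n\big(1+f(e^{sw_j}-1)\big)
\le\exp\Big(f\sum_{j=1}^n(sw_j+s^2w_j^2)\Big)
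\le e^{-\alpha^2fk/4}.
\end{equation}
Taking expectations in \eqref{eq:profile} proves \eqref{eq:core}.

\medskip\noindent\textbf{\boldmath Part $(i)$: rounding.}
Let $\gamma=1-e^{-c}$ and $\lambda=(1-\eta)n$, so that $k=\lfloor\lambda\rfloor$ and $\kappa n=\gamma^2\lambda/32$. If $\gamma\lambda<2$, then $me^{-\kappa fn}>1$ and there is nothing to prove. Otherwise $k\ge(1-\gamma/2)\lambda\ge\lambda/2$, and so $e^{-\epsilon}n\le(1-\gamma)\lambda\le(1-\gamma/2)k$. Now \eqref{eq:core} with $\alpha=\gamma/2$ gives $(i)$.

\medskip\noindent\textbf{\boldmath Parts $(ii)$ and $(iii)$.}
As in \citet{lwx}, let $x=(a,\dots,a)$ and change one record to $b\ne a$ to obtain $x'$. The output contains $b$ with probability $T/n$ on $x'$ and never on $x$. Thus $\delta_\epsilon(x)\ge T/n$, which is $(iii)$. The database $x$ has probability at least $f^n$, and $T/n\ge2^{-n}\ge f^n$, which gives $(ii)$.
\end{proof}

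The freedom to choose $B$ in Step 1 is used twice. Because $B$ need not contain $i$, the same $m$ sets serve all neighbors of $x$. Because $B$ need not contain every copy of $y_i$, the marks can give all positions the same probability $f$, however different the $\pi_j$ are. This is why \eqref{eq:moment} holds for each fixed $L$ and the dependence between draws never has to be estimated. The marks belong only to the analysis, and \eqref{eq:profile} holds for each database, so nothing is concealed from the adversary.

\begin{remark}[\bf The size of the exponent]
If $\eta n$ is an integer, \eqref{eq:core} applies with $\alpha=1-e^{-c}$, and the constant $32$ becomes $4$. The exponent is linear in the loss rate $1-\eta$, whereas the original analysis gives an exponent quadratic in it as $\eta\to1$.
\end{remark}

\subsection{The lost records determine the exponent for every $\epsilon$}

The threshold on $\epsilon$ arises because Step 1 bounds $\Pr[F',\,i\in L]$ by $\Pr[F']$. Applying \eqref{eq:swap} to $y'$ as well removes the threshold. The details are in Appendix~\ref{app:all}.

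\begin{theorem}[\bf\boldmath Smoothed DP of $\calM_H$ for every $\epsilon$]\label{theo:all}
Let $\Pi$ be $f$-strictly positive, let $k\ge1$ and $\epsilon>0$, and put $\tau=(e^\epsilon-1)/(e^\epsilon+1)$.

\smallskip\noindent
$(i)$ {\bf (Upper bound)} $\dsdp(\epsilon)\le 2e^\epsilon\,\frac nk\cdot m\,e^{-\tau^2fk/4}$.

\smallskip\noindent
$(ii)$ {\bf (Lower bound)} If $\pi(a)=f$ for some $\pi\in\Pi$ and $a\in\calX$, then $\dsdp(\epsilon)\ge\eta(1-f)^k\ge\eta\,e^{-2fk}$.
\end{theorem}

In the setting of $(ii)$, with $\epsilon$, $\eta$ and $m$ fixed, we obtain $\dsdp(\epsilon)=\exp(-\Theta(fk))$ as $fk\to\infty$. This remains true when $f\to0$, where the two bounds of Theorem~\ref{theo:main} no longer match. In Example~\ref{ex:votes}, $fk$ is the expected number of lost ballots for the least popular candidate.

\section{Conclusions and Future Work}

The smoothed privacy of a sampled histogram follows from one symmetry identity and one exponential moment. Step 1 does not depend on how the database is generated, so it may be useful for correlated records too. It would also be interesting to find the exact constant in the exponent as a function of $\epsilon$, $\eta$ and $\Pi$.

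\appendix

\section{Deferred Proof for Section~\ref{sec:main}: Theorem~\ref{theo:all}}\label{app:all}

\begin{proof}
\textbf{\boldmath Part $(i)$.}
Let $t=(1-\tau)k/n\in(0,1)$, so that $e^\epsilon t=(1+\tau)k/n$. Define
\[
p_-(B)={\Pr}_L\big[\,|B\cap L|\le t|B|\,\big],
\qquad
p_+(B)={\Pr}_L\big[\,|B\cap L|\ge e^\epsilon t|B|\,\big].
\]
In the setting of Step 1, let $B'$ be any set of positions $j$ with $y'_j=y'_i$. If $B$ and $B'$ are nonempty, applying \eqref{eq:swap} to both databases gives
\[
t\big(\Pr[F]-p_-(B)\big)\le\Pr[F,\,i\in L]=\Pr[F',\,i\in L]\le e^\epsilon t\Pr[F']+p_+(B').
\]
Hence $d_\epsilon(y,y')\le p_-(B)+p_+(B')/t$. This also holds if either set is empty, since the right side is then at least $1$. With the marked sets of Step 2,
\[
\delta_\epsilon(x)\le\frac1t\sum_{a\in\calX}\big(p_-(B_a)+p_+(B_a)\big).
\]
For $p_-$ use the weights $w_j=t-\one_{j\in L}$, and for $p_+$ use $w_j=\one_{j\in L}-e^\epsilon t$. In both cases $w_j\le1$ and the weights sum to $-\tau k$. Their squares sum to $k+\beta(\beta n-2k)\le k$, where $\beta=t$ or $\beta=e^\epsilon t$. So \eqref{eq:weights} holds with $\alpha=\tau$, and \eqref{eq:moment} gives $\E[p_\pm(B_a)]\le e^{-\tau^2fk/4}$. It remains to note that $1/t=(e^\epsilon+1)n/(2k)\le e^\epsilon n/k$.

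\medskip\noindent\textbf{\boldmath Part $(ii)$.}
Let $A=\{j:x_j=a\}$. If $A\neq\emptyset$, change one copy of $a$ to another value. The output shows $|A|$ copies of $a$ with probability $\Pr_L[A\cap L=\emptyset]$ before the change, and never after it. If $A=\emptyset$, change any record to $a$. The output shows $a$ with probability $T/n\ge\eta$ after the change, and never before it. In both cases,
\[
\delta_\epsilon(x)\ge\eta\,{\Pr}_L[A\cap L=\emptyset].
\]
Draw every record from $\pi$ and condition on $L$. The right side has expectation $\eta(1-f)^k$, and $1-f\ge e^{-2f}$ because $f\le1/2$.
\end{proof}

\section{Additional Discussion: The Original Explicit Bound}\label{app:explicit}

Let $\epsilon>\ln\frac1{1-\eta}$ and $g=\big((1-e^{-\epsilon})/\eta-1\big)^2$. In a remark after their theorem, and again in their appendix, \citet{lwx} state that
\begin{equation}\label{eq:old}
\dsdp(\epsilon)\le e^{-gfn/6}+m\,e^{-fn/8}.
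\end{equation}
Their derivation takes $T=\eta n$. Its first Chernoff bound has the number of copies of a value in the exponent, where the expected number of \emph{sampled} copies belongs. This does not affect the asymptotic theorem, but it does affect \eqref{eq:old}. The next proposition is not used elsewhere in this paper.

\begin{proposition}[\bf Counterexample and correction]
$(i)$ Inequality \eqref{eq:old} is false in general, even when $T=\eta n$.

\smallskip\noindent
$(ii)$ If $T=\eta n$ and $\Pi$ is $f$-strictly positive, then $\dsdp(\epsilon)\le e^{-\eta^2gfn}+m\,e^{-fn/8}$. In particular, \eqref{eq:old} holds in this case whenever $\eta\ge1/\sqrt6$.
\end{proposition}

\begin{proof}
\textbf{\boldmath Part $(i)$.}
Take $\calX=\{a,b\}$ and $\Pi=\{\pi\}$ with $\pi(a)=f=1/4$. Let $\eta=0.01$ and $e^{-\epsilon}=0.98$, and let $n$ be a multiple of $100$. Then $g=1$, and the right side of \eqref{eq:old} is at most $3e^{-n/32}$.

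With probability $1-o(1)$, the number $H$ of copies of $a$ lies in $[n/5,\,n/3]$. For such a database, the sample consists entirely of copies of $a$ with probability
\[
P=\binom HT\Big/\binom nT\ge\Big(\frac{H-T}{n}\Big)^T\ge0.19^{\,n/100}\ge e^{-n/50}.
\]
Changing one $a$ to $b$ multiplies this probability by $1-T/H\le0.97$. So $\delta_\epsilon(x)\ge(1-0.97/0.98)P=P/98$. Thus $\dsdp(\epsilon)\ge(1-o(1))e^{-n/50}/98$, which exceeds $3e^{-n/32}$ for large $n$.

\medskip\noindent\textbf{\boldmath Part $(ii)$.}
To obtain a bound of this shape, we combine \eqref{eq:profile} with the original two-stage estimate. We use Theorems 1 and 4 of \citet{hoeffding}: for $u>0$, the average of $r$ draws without replacement from a $\{0,1\}$-valued population with mean $\mu$ is at least $\mu+u$ with probability at most $e^{-2u^2r}$.

For a fixed $B$, the count $|B\setminus L|$ is distributed as the sum of $|B|$ such draws with $\mu=\eta$. Taking $u=1-e^{-\epsilon}-\eta=\eta\sqrt g$ gives $p(B)\le e^{-2\eta^2g|B|}$. By \eqref{eq:profile},
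\[
\delta_\epsilon(x)\le e^{-\eta^2gfn}+\sum_{a\in\calX}2^{fn/2-|B_a|}.
\]
Indeed, the first term suffices if every $|B_a|\ge fn/2$, and otherwise the sum exceeds $1$. Finally, $\E\big[2^{-|B_a|}\big]=(1-f/2)^n\le e^{-fn/2}$ and $(1-\ln2)/2>1/8$.
\end{proof}

\end{document}
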